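# On Optimality of Bayes Factors over Besov Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how small a signal the Bayes factor can detect in the white noise model. The signal lies in a ball of $B^s_{p,q}$, with $p,q\ge1$ and $s>\max(0,1/p-1/2)$. The prior has no atom at the null, and neither it nor the threshold of evidence depends on the sample size $n$. For priors with independent wavelet coefficients, the best possible $L^2$ separation rate is $(n\log n)^{-s/(2s+1)}$. For log-concave priors it is no better than $n^{-s/(2s+1)}$. Both classes thus lose a power of $n$ against the minimax testing rate. For unrestricted priors we identify the optimal radius up to a factor $1+o(1)$. On a given ball it is the minimax radius of frequentist tests of level $1/\log n$. On all balls simultaneously the level becomes $1/(\log n)^2$, and on an arbitrary family of balls it is $(\log n)^{-1-\gamma}$, where $\gamma$ is a packing dimension of the family. The lower bounds hold along subsequences of sample sizes.

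*Key words:* adaptation, Bayes factor, Besov spaces, log-concave prior, minimax testing, packing dimension, spike-and-slab prior, wavelets

## 1. Introduction

Suppose that we observe
$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le1, \tag{1}$$
and that a prior is placed on the wavelet coefficients of $f$. Abramovich, Amato & Angelini (2004) asked whether the resulting Bayes procedures are minimax over Besov spaces. They examined three estimators under an independent spike-and-slab prior. The best of the three for spatially inhomogeneous functions keeps or discards each coefficient according to its own Bayes factor. Estimation has since been studied thoroughly: see Johnstone & Silverman (2005), Abramovich *et al.* (2010) and Gao *et al.* (2020) for optimal procedures, and Agapiou & Wang (2024) for the limitations of Gaussian priors.

The product of those coefficientwise Bayes factors is the Bayes factor for the presence of any signal at all. Its natural benchmark is minimax testing. Signals much smaller than the estimation error can be detected (Lepski & Spokoiny, 1999; Ingster & Suslina, 2003), and adaptation to unknown smoothness costs only a power of $\log\log n$ (Spokoiny, 1996).

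Much less is known on the Bayesian side. Non-parametric Bayes factors were proposed by Verdinelli & Wasserman (1998) and Berger & Guglielmi (2001). Their consistency was studied by Dass & Lee (2004), Ghosal *et al.* (2008) and McVinish *et al.* (2009). Salomond (2018) obtained separation rates for Bayesian tests of another kind, based on the posterior distribution of a distance. We know of no result giving the best separation radius available to the Bayes factor itself.

This paper finds that radius. We first show that under independent priors, and under log-concave priors, the Bayes factor makes testing essentially as hard as estimation. We then show that the best Bayes factor is equivalent, constant included, to a minimax test whose level is a specified power of $1/\log n$.

Section 2 describes the model and the benchmark, section 3 states the results and section 4 discusses them. The proofs are collected in the appendix.

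## 2. The model

### 2.1. Wavelet coefficients and Besov balls

We test whether $f$ is constant, using a periodic orthonormal wavelet basis. The scaling coefficient receives the same independent prior under both hypotheses and drops out. The remaining data are
$$X_{jk}(n)=n\theta_{jk}+W_{jk}(n),\qquad j\ge0,\quad 0\le k<2^j,$$
where $\theta\in\ell^2$ contains the wavelet coefficients of $f$ and the $W_{jk}$ are independent Brownian motions. We allow real $n$, write $P_\theta$ for the law of $X$, and write $\|\cdot\|$ for the $\ell^2$ norm.

A *Besov ball* is a set
$$\Theta=\Big\{\theta:\ \big\|\big(2^{j(s+1/2-1/p)}\|\theta_j\|_p\big)_{j\ge0}\big\|_q\le R\Big\},$$
where $1\le p,q\le\infty$, $R>0$ and $s>\max(0,1/p-1/2)$. For sufficiently regular wavelets it corresponds to a ball of $B^s_{p,q}$. Put
$$s'=s-\max(0,1/p-1/2),\qquad \kappa=2s+2s'+1,\qquad \Theta(r)=\{\theta\in\Theta:\|\theta\|\ge r\}.$$

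### 2.2. Prior model and the Bayes factor

Throughout, a *prior* is a probability measure $\Pi$ on $\ell^2$ that does not depend on $n$ and has $\Pi(\{0\})=0$. It need not be supported on $\Theta$. One example is the prior of Abramovich *et al.* (1998, 2004), with independent coefficients
$$w_{jk}\sim\pi_jN(0,\tau_j^2)+(1-\pi_j)\delta(0), \tag{2}$$
provided that $\tau_j>0$, $\sum2^j\pi_j=\infty$ and $\sum2^j\pi_j\tau_j^2<\infty$.

The Bayes factor against $\theta=0$ is
$$B_n=\int\exp\{\langle w,X(n)\rangle-n\|w\|^2/2\}\,\Pi(dw).$$
Under $P_0$ it is a likelihood ratio martingale. Since $X(n)/n\to\theta$ coordinatewise, $P_0$ and $\int P_w\,\Pi(dw)$ are mutually singular on the whole path. Hence $B_n\to0$, $P_0$-almost surely, along any sequence $n\uparrow\infty$. Every prior therefore behaves correctly under the null, and priors differ in the alternatives they recognize.

**Definition.** The prior *detects* $r_n$ on $\Theta$ if $\inf_{\theta\in\Theta(r_n)}P_\theta(B_n>T)\to1$ for every constant $T$. It *misses* $r_n$ on $\Theta$ if, along some sequence $n\to\infty$, there are $\theta_n\in\Theta(r_n)$ such that $B_n\to0$ in $P_{\theta_n}$-probability.

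Missing is a strong failure, since the evidence for a false null becomes overwhelming. If $r_n$ is not missed, then for some $\eta>0$,
$$P_\theta(B_n\ge\eta)\ge\eta\qquad\text{for all }n\ge1/\eta,\ \theta\in\Theta(r_n). \tag{3}$$

### 2.3. Minimax tests

Let $\rho_n(\Theta,\alpha)$ be the infimum of those $r$ for which some test based on $X(n)$ has level at most $\alpha$ and power at least $1/2$ throughout $\Theta(r)$. The test may be randomized and may depend on $n$ and $\Theta$.

**Lemma 1**
*For every Besov ball, as $n\to\infty$ and uniformly in $4\le L\le\log n$,*
$$\rho_n(\Theta,e^{-L})\asymp n^{-(s+s')/\kappa}L^{s'/\kappa}.$$

This is essentially known (Lepski & Spokoiny, 1999; Ingster & Suslina, 2003). We prove it in appendix A1 because the ingredients are needed later. As $s'>0$, the testing exponent $(s+s')/\kappa$ always exceeds the estimation exponent $s/(2s+1)$.

## 3. Main results

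We begin with independent coefficients, whose distributions may be completely arbitrary.

**Theorem 1 (independent priors)**
*For every Besov ball $\Theta$ there are constants $c,C>0$ with the following properties.*

1. *Every prior with independent coefficients misses $c(n\log n)^{-s/(2s+1)}$ on $\Theta$.*
2. *Some prior with independent coefficients detects $C(n\log n)^{-s/(2s+1)}$ on $\Theta$.*

Thus no choice of hyperparameters makes (2) optimal for testing. Heavier-tailed slabs, which are the usual remedy in estimation, cannot do so either.

The next result allows dependence. A prior is *log-concave* if all its finite-dimensional marginals are log-concave measures. Examples are Gaussian process priors, Laplace series priors and their restrictions to convex sets.

**Theorem 2 (log-concave priors)**
*For every Besov ball $\Theta$ there is $c>0$ such that every log-concave prior misses $cn^{-s/(2s+1)}$ on $\Theta$. If $p\ge2$, the Gaussian prior (2) with $\pi_j=1$ and $\tau_j^2=2^{-(2s+1)j}$ detects $Cn^{-s/(2s+1)}$ for some $C$.*

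We now remove all structural restrictions. The packing dimension of $K\subset\mathbb R$ is the infimum of $\sup_i\overline{\dim}_BK_i$ over countable covers of $K$ by bounded sets $K_i$, where $\overline{\dim}_B$ is the upper box dimension (Falconer, 2003, chapter 3).

**Theorem 3 (the optimal Bayes factor)**
*Let $\mathcal F$ be any non-empty family of Besov balls. Let $\gamma$ be the packing dimension of $\{\kappa(\Theta):\Theta\in\mathcal F\}$, and put $\alpha_n=(\log n)^{-1-\gamma}$.*

1. *There is a prior that detects $(1+\delta)\rho_n(\Theta,\alpha_n)$ on $\Theta$, for every $\Theta\in\mathcal F$ and every $\delta>0$.*
2. *For every prior and every $0<\delta<1$, there is $\Theta\in\mathcal F$ on which the prior misses $(1-\delta)\rho_n(\Theta,\alpha_n)$.*

The extreme cases $\gamma=0$ and $\gamma=1$, together with lemma 1, give the following.

**Corollary 1**
*In the sense of theorem 3, the optimal radius on one given ball is $\rho_n(\Theta,1/\log n)$. The optimal radius on all Besov balls simultaneously is $\rho_n(\Theta,1/\log^2n)$. Both are of order*
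$$n^{-(s+s')/\kappa}(\log\log n)^{s'/\kappa}. \tag{4}$$

A Bayes factor therefore pays an iterated logarithm even when the smoothness is known. Adaptation then costs nothing further in rate, although it does affect the constant.

**Proposition 1**
*If $q\ge p$, then $\limsup_n\rho_n(\Theta,1/\log^2n)/\rho_n(\Theta,1/\log n)\ge2^{s'/\kappa}$.*

The prior of theorem 3 is a mixture of least favourable priors and is not explicit. For $p\ge2$, a simple hierarchy already attains the rate.

**Proposition 2**
*Draw independent integers $J,m\ge1$ with probabilities proportional to $J^{-2}$ and $m^{-2}$. Given these, let the $w_{jk}$ be independent $N(0,2^{-m})$ for $j<J$, and zero otherwise. On every Besov ball with $p\ge2$, this prior detects a constant multiple of (4).*

Finally, optimal detection limits how quickly a true null can be confirmed.

**Corollary 2**
*If a prior detects a constant multiple of (4) on some Besov ball, then $E_0\log(1/B_n)=O(\log\log n)$.*

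## 4. Discussion and concluding remarks

The proofs indicate why independence is harmful. Prior mass that serves to detect a signal at one sample size becomes visible at larger sample sizes, where it penalizes the alternative. Under independence these penalties accumulate over all coefficients, and a new signal must overcome their sum. In a mixture, a component refuted by the data only loses its weight and does not penalize the others.

The exponent $1+\gamma$ counts independent testing problems. A fixed prior must serve about $\log n$ well separated sample sizes up to $n$. At each of them it must serve about $(\log n)^\gamma$ groups of resolution levels. The first count is familiar from sequential tests of a scalar mean (Farrell, 1964; Robbins, 1970), from which we take the idea of mixing over scales. The second underlies adaptive testing (Spokoiny, 1996; Ingster & Suslina, 2003). Theorem 3 shows that the counts multiply and that there is no other loss.

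Johnson & Rossell (2010) advocated priors under which evidence for a true null accumulates quickly. Corollary 2 shows that, over Besov balls, even polynomial decay of $B_n$ under the null rules out rate-optimal detection.

Our results concern model (1) and the Bayes factor read on a fixed scale of evidence. They do not cover priors or critical values recalibrated for each $n$. Theorem 3 identifies the sharp radius with a frequentist minimax quantity, whose constant we do not evaluate. An explicit prior attaining it remains to be found.

## References

Abramovich, F., Amato, U. & Angelini, C. (2004). On optimality of Bayesian wavelet estimators. *Scand. J. Statist.* **31**, 217–234.

Abramovich, F., Grinshtein, V., Petsa, A. & Sapatinas, T. (2010). On Bayesian testimation and its application to wavelet thresholding. *Biometrika* **97**, 181–198.

Abramovich, F., Sapatinas, T. & Silverman, B. W. (1998). Wavelet thresholding via a Bayesian approach. *J. Roy. Statist. Soc. Ser. B* **60**, 725–749.

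Agapiou, S. & Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* **30**, 878–910.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**, 577–606.

Berger, J. O. & Guglielmi, A. (2001). Bayesian and conditional frequentist testing of a parametric model versus nonparametric alternatives. *J. Amer. Statist. Assoc.* **96**, 174–184.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180**, 225–234.

Brascamp, H. J. & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**, 366–389.

Dass, S. C. & Lee, J. (2004). A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. *J. Statist. Plann. Inference* **119**, 143–152.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–569.

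Falconer, K. (2003). *Fractal geometry*, 2nd edn. Wiley, Chichester.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35**, 36–72.

Gao, C., van der Vaart, A. W. & Zhou, H. H. (2020). A general framework for Bayes structured linear models. *Ann. Statist.* **48**, 2848–2878.

Ghosal, S., Lember, J. & van der Vaart, A. W. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Statist.* **2**, 63–89.

Ingster, Yu. I. & Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. Springer, New York.

Johnson, V. E. & Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. Roy. Statist. Soc. Ser. B* **72**, 143–170.

Johnstone, I. M. & Silverman, B. W. (2005). Empirical Bayes selection of wavelet thresholds. *Ann. Statist.* **33**, 1700–1752.

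Krafft, O. & Witting, H. (1967). Optimale Tests und ungünstigste Verteilungen. *Z. Wahrsch. Verw. Gebiete* **7**, 289–302.

Lepski, O. V. & Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* **5**, 333–358.

McVinish, R., Rousseau, J. & Mengersen, K. (2009). Bayesian goodness of fit testing with mixtures of triangular distributions. *Scand. J. Statist.* **36**, 337–354.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211–227.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41**, 1397–1409.

Salomond, J.-B. (2018). Testing un-separated hypotheses by estimating a distance. *Bayesian Anal.* **13**, 461–484.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24**, 2477–2498.

## Appendix

Write $y=X(n)/\sqrt n=\mu+Z$, where $\mu=\sqrt n\,\theta$ and $Z$ is standard Gaussian. The *energy* of a set of coordinates is the sum of $\mu_{jk}^2$ over it. Constants $c,C$ may change from line to line.

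By Hölder's inequality, every $\theta\in\Theta$ satisfies
$$\|\mu_j\|\le\|\mu_j\|_{\bar p}\le R\sqrt n\,2^{-js'},\qquad \bar p=\min(p,2). \tag{5}$$
In particular, the levels above $J_1=\lceil(\log_2n)/(2s')\rceil$ have energy $O(1)$. Note also that $\kappa=4s'+2/\bar p$.

### Appendix A1: Proof of lemma 1

**Lemma 2**
*Let $y\sim N(\mu,I_d)$, $L\ge1$ and $\tau\in\{0\}\cup[2,\infty)$. For an absolute constant $C_0$, there is a test of $\mu=0$ with both error probabilities at most $e^{-L}$ against all $\mu$ satisfying*
$$\sum_k\mu_k^2\,I(|\mu_k|>2\tau)\ge C_0\big(\sqrt{dL}\,e^{-\tau^2/4}+L\big). \tag{6}$$

*Proof.* For $\tau=0$ this is the standard bound for the chi-squared test (Baraud, 2002).

For $\tau\ge2$ put $h(y)=(|y|-\tau)_+^2$. Then $Eh(Z)^m\le e^{-\tau^2/2}EZ^{2m}$. By Bernstein's inequality, a sum of at most $d$ independent copies of $h(Z)$ is within $\Delta=C(\sqrt{dL}e^{-\tau^2/4}+L)$ of its mean, except with probability $e^{-L}/2$. Reject when $\sum h(y_k)>dEh(Z)+\Delta$.

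Let $A=\{k:|\mu_k|>2\tau\}$ and $M=\|\mu_A\|$. Outside $A$, the sum is stochastically larger than under the null, and $|A|Eh(Z)\le M^2/100$. On $A$,
$$\Big(\sum_Ah(y_k)\Big)^{1/2}\ge\sum_A\frac{|\mu_k|}{M}\big(\mathrm{sign}(\mu_k)y_k-\tau\big)\ge\frac M2+N(0,1),$$
which exceeds $M/4$ except with probability $e^{-M^2/32}$. Since (6) gives $M^2\ge40\Delta$ for large $C_0$, the lemma follows. ∎

*Proof of lemma 1.* Choose $d=2^J\asymp(nL^{-1/\bar p})^{2/\kappa}$, so that $(\sqrt n\,d^{-s'})^{\bar p}\asymp\sqrt{dL}$. The claim is that $n\rho_n^2\asymp\sqrt{dL}$.

Apply lemma 2 on each level $j\le J_1$, with $L_j=L+2+|j-J|$ and $\tau_j=2(j-J)_+$. Reject if any of these tests rejects. The level is at most $e^{-L}$. If (6) fails on level $j$, then
$$\|\mu_j\|^2\le(2\tau_j)^{2-\bar p}\|\mu_j\|_{\bar p}^{\bar p}\,I(j>J)+C_0\Big(\sqrt{2^jL_j}\,e^{-\tau_j^2/4}+L_j\Big). \tag{7}$$
By (5), this is at most $C\sqrt{dL}\,2^{-c|j-J|}+C\log n$. If (6) fails on every level, we get $\|\mu\|^2\le C\sqrt{dL}$. This proves the upper bound.

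For the lower bound, let the $\mu_{Jk}$ be independent, equal to $\pm t$ with probability $\pi/2$ each and to zero otherwise. Set the other levels to zero. Take $\pi t^2=c\sqrt{L/d}$, with $t=1$ if $p<2$ and $\pi=1$ if $p\ge2$. For small $c\le1/2$, with probability tending to one, $\theta\in\Theta$ and $\|\mu\|^2\ge c\sqrt{dL}/2$. The likelihood ratio of this mixture has null second moment
$$\{1+\pi^2(\cosh t^2-1)\}^d\le e^{c^2L}.$$
By the Cauchy–Schwarz inequality, a test of level $e^{-L}$ has average power at most $e^{-3L/8}<1/4$. ∎

### Appendix A2: Proofs of the main results

We use two standard facts.

*Monotonicity.* Suppose that a prior is invariant under coordinatewise sign changes, and is either a product or supported on finitely many coordinates. Then $B_n$ is non-decreasing in each $|y_{jk}|$. Hence $P_\theta(B_n\ge T)$ is non-decreasing in each $|\theta_{jk}|$.

*Hypercontractivity* (Nelson, 1973; Borell, 1982). Let $(Z_i,Z_i')$ be independent standard bivariate normal pairs with correlation $\lambda^{-1/2}$, where $\lambda>1$. Let $F\ge0$, $g=E\{F(Z)\mid Z'\}$ and $u'-1=\lambda(u-1)$. Then $\|g\|_{u'}\le\|F\|_u$ if $u>1$, and $\|g\|_{u'}\ge\|F\|_u$ if $u<1$. Here $\|g\|_0=\exp E\log g$.

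**Lemma 3**
*For each $a>1$ there is $\varepsilon=\varepsilon(a)\in(0,1)$ with the following property. For any test $\phi$ of level $\alpha$ based on $X(n)$, there is a test $\phi^*$ of level $\alpha^{1+\varepsilon}$ based on $X(n)$ such that*
$$E_\theta\phi\ge\eta\quad\text{implies}\quad E_{a\theta}(1-\phi^*)\le C(a,\eta)\,\alpha^\varepsilon.$$

*Proof.* Let $\lambda=a^2$ and $g=E\{\phi\mid X(\lambda n)\}$. By sufficiency, $g$ does not depend on $\theta$. Hypercontractivity with $u=2$ gives
$$P_0(g\ge\alpha^b)\le\alpha^{(1+\lambda)(1/2-b)},$$
and the exponent exceeds one for small $b>0$.

Next take $u>0$ so small that $u'<0$. Under $P_\theta$ we have $\|g\|_{u'}\ge\eta^{1/u}$, whence $P_\theta(g<\alpha^b)\le\eta^{u'/u}\alpha^{b|u'|}$. Finally, $X(\lambda n)$ under $\theta$ has the law of $aX(n)$ under $a\theta$. We may therefore take $\phi^*=I\{g(aX(n))\ge\alpha^b\}$. ∎

Since $\Theta(ar)\subset a\Theta(r)$, power $\eta$ on $\Theta(r)$ becomes power $1-O(\alpha^\varepsilon)$ on $\Theta(ar)$.

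The next lemma converts tests into Bayes factors. Its first part is the classical duality of minimax testing (Krafft & Witting, 1967).

**Lemma 4**
*Let $A\not\ni0$ be a non-empty compact sign-invariant set, supported on finitely many coordinates. Suppose that a test based on $X(t)$ has level $\alpha$ and type II error at most $\beta$ on $A$. For every $T>0$ there is a sign-invariant prior on $A$ such that*
$$P_\theta(B_t<T)\le T\alpha+\beta,\qquad\theta\in A.$$
*Moreover, for any prior, any $\theta$ and $n\le t$,*
$$P_\theta(B_n<T/2)\le2P_{n\theta/t}(B_t<T). \tag{8}$$

*Proof.* Consider $TE_0\phi+\int E_\theta(1-\phi)\,\Pi(d\theta)$. It is affine and continuous in each of $\phi$ and $\Pi$, which range over weak* compact convex sets. The minimax theorem gives a saddle point, with value at most $T\alpha+\beta$. Averaging over sign changes preserves least favourability, so $\Pi$ may be taken invariant. The minimax test $\phi$ minimizes $E_0\phi(T-B_t)$, and so vanishes almost surely on $\{B_t<T\}$. Hence $P_\theta(B_t<T)\le E_\theta(1-\phi)\le T\alpha+\beta$.

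For (8), the martingale property gives $B_n\ge TP_0\{B_t\ge T\mid X(n)\}$. A drift $\theta$ up to time $n$, followed by no drift, gives $X(t)$ the same law as a constant drift $n\theta/t$. Thus
$$E_\theta P_0\{B_t<T\mid X(n)\}=P_{n\theta/t}(B_t<T),$$
and Markov's inequality completes the proof. ∎

We next locate the signals that are hard to detect. Put $v=\log\log n$ and $\Lambda=e^{v^2}$. The *screening test* combines the tests of lemma 2 with $L=v^2$, over all levels $j\le\log^2n$ and all integers $\tau\in\{0\}\cup[2,\log^2n]$. It does not depend on $\Theta$, and its level tends to zero faster than any power of $1/\log n$. Call $\theta$ *quiet* if (6) fails for all these pairs $(j,\tau)$. At every other $\theta$ the power is at least $1-1/\Lambda$.

Given $\Theta$, let $d=n^{2/\kappa}$ and $J_0=\log_2d$. The *window* of $\Theta$ is $\{j:|j-J_0|\le v\}$. Define
$$(\omega,N)=(n^{-1/2},\,d^{1/2})\ \text{ if }p<2,\qquad(\omega,N)=(n^{-1/2}d^{-1/4},\,d)\ \text{ if }p\ge2.$$
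Then $nN\omega^2=\sqrt d$, and
$$2^{j(s+1/2-1/p)}\|\theta_j\|_p=2^{(j-J_0)(s+1/2-1/p)}N^{-1/p}\|\theta_j/\omega\|_p. \tag{9}$$

**Lemma 5**
*Fix $\Theta$. From each quiet $\theta\in\Theta$ one can obtain a vector $\theta^*$, by setting some coordinates to zero, such that:*

1. *$\|\theta-\theta^*\|=o(n^{-(s+s')/\kappa})$, uniformly in $\theta$;*
2. *$\theta^*$ is supported on the window;*
3. *if $p\notin\{2,\infty\}$, every non-zero entry has $\Lambda^{-1}\le|\theta^*_{jk}|/\omega\le\Lambda$, and every non-zero level has at least $N\Lambda^{-3}$ non-zero entries.*

*Proof.* We must discard energy $o(\sqrt d)$. Apply (7) with $J=\lfloor J_0\rfloor$ and $L_j=v^2$. Each level $j\le J_1$ has energy at most $Cv\sqrt d\,2^{-c|j-J|}+Cv^2$. The levels outside the window may therefore be discarded. Inside it, (9) gives $N^{-1/p}\|\theta_j/\omega\|_p\le e^{Cv}$.

Let $p<2$. The entries below $\omega/\Lambda$ have energy at most $\Lambda^{p-2}e^{Cv}\sqrt d$. By quietness with $\tau=\lceil v\rceil$, those above $\omega\Lambda$ have energy at most $e^{Cv-v^2/4}\sqrt d+Cv^3$.

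Let $2<p<\infty$. By counting, the entries below $\omega/\Lambda$ have energy at most $\Lambda^{-2}e^{Cv}\sqrt d$. Those above $\omega\Lambda$ have energy at most $\Lambda^{2-p}e^{Cv}\sqrt d$.

Finally, a level with fewer than $N\Lambda^{-3}$ remaining entries has energy at most $\sqrt d/\Lambda$. There are at most $2v+1$ such levels. All these amounts are $o(\sqrt d)$. ∎

Put $G(n)=-\log E_0\sqrt{B_n}$, $D(n)=-E_0\log B_n$ and $\zeta=(s+1)/(2s+1)<1$.

**Lemma 6**
*For every prior, $G(n)\to\infty$ and $2G(n)\le D(n)\le2G(2n)$. Suppose that the prior does not miss $r_n=O(n^{-s/(2s+1)})$ on $\Theta$. Then $G(n)\le nr_n^2+O(1)$, and for infinitely many $n=2^l$,*
$$G(2^mn)\le2^{m\zeta}G(n)\qquad\text{for all integers }m\ge0. \tag{10}$$

*Proof.* Under $P_0$, $\sqrt{B_n}$ tends to zero and is bounded in $L^2$, so $G(n)\to\infty$. Jensen's inequality gives $2G\le D$. Since $B_n=E_0\{B_{2n}\mid X(n)\}$, hypercontractivity with $\lambda=2$, $u=1/2$ and $u'=0$ gives $D(n)\le2G(2n)$.

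Take $\theta\in\Theta$ with $\|\theta\|=r_n$. By (3) and the Cauchy–Schwarz inequality,
$$\eta^2\le e^{nr_n^2}P_0(B_n\ge\eta)\le\eta^{-1/2}e^{nr_n^2-G(n)}.$$
This bounds $G$ and shows that $2^{-l\zeta}G(2^l)\to0$. An eventually positive sequence tending to zero has infinitely many terms that dominate all later terms. These terms satisfy (10). ∎

#### Proof of theorem 1

*1. Lower bound.* Suppose that $r_n=c(n\log n)^{-s/(2s+1)}$ is not missed, and take a large $n$ satisfying (10).

Index the coordinates by $i$, and let $\nu_i$ be the prior law of $\sqrt n\,w_i$. Then
$$B_n=\prod_ib_i(y_i),\qquad b_i(y)=\int e^{hy-h^2/2}\nu_i(dh),$$
where the product converges almost surely and in $L^1(P_0)$. With $H_i(n)=1-E\sqrt{b_i(Z)}$, we have $G(n)=-\sum\log\{1-H_i(n)\}$.

Define $x$ and $t$ by $x^2=16\log n$ and $t^2x^2=(1-2^{\zeta-1})/128$. Let $\xi$ be a random sign. We claim that
$$E\sqrt{b_i(Z+t\xi)}\le1-\tfrac12H_i(n)+t^2\int\min(h^2,x^2)\,\nu_i(dh)+Cn^{-2}. \tag{11}$$
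Put $k(y)=\cosh(ty)-1$ and $\tilde k=\min\{k,k(x)\}$. The left side of (11) equals
$$1+e^{-t^2/2}\big\{-H_i(n)+E_0\,k(\sqrt{b_i}-1)\big\}.$$
Gaussian tail bounds give $\|k-\tilde k\|_{L^2(P_0)}\le Cn^{-2}$. Since $E_0b_i=1$, replacing $k$ by $\tilde k$ costs at most $Cn^{-2}$. As $\sqrt b-1\le(b-1)/2$,
$$E_0\,\tilde k(\sqrt{b_i}-1)\le\tfrac12\int\{E\tilde k(Z+h)-E\tilde k(Z)\}\,\nu_i(dh).$$
The integrand is always at most $k(x)\le t^2x^2$. For $|h|\le x$ it is also at most $e^{t^2/2}(\cosh th-1)+Cn^{-2}\le2t^2h^2+Cn^{-2}$. This proves (11).

The integral in (11) is controlled by later sample sizes. At sample size $2^mn$, consider the event that the $i$th standardized observation exceeds $x$ in modulus. Its null probability is $P'\le n^{-8}$, and its prior predictive probability is $P\ge\nu_i(h^2>2^{-m}x^2)/2$. The squared Hellinger distance satisfies $2H_i(2^mn)\ge(\sqrt P-\sqrt{P'})^2\ge P/2-P'$. Therefore
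$$\nu_i(h^2>2^{-m}x^2)\le8H_i(2^mn)+4n^{-8}.$$
Using $\min(h^2,x^2)\le x^2\sum_{m\ge0}2^{1-m}I(h^2>2^{-m}x^2)$, we obtain
$$\int\min(h^2,x^2)\,\nu_i(dh)\le16x^2\sum_{m\ge0}2^{-m}H_i(2^mn)+16x^2n^{-8}. \tag{12}$$

Let $d=2^j$ be maximal subject to $d^{s+1/2}t/\sqrt n\le R$. Then $d\asymp(n\log n)^{1/(2s+1)}$. By lemma 6, at most $G(n)/\log2=o(d)$ coordinates have $H_i(n)>1/2$. On all other coordinates of level $j$, put $\theta_i=t\xi_i/\sqrt n$ with independent signs. Put $\theta_i=0$ elsewhere. Then $\theta\in\Theta(r_n)$ if $c$ is small enough, depending only on $\Theta$.

For $H\le1/2$ we have $H\ge-\frac12\log(1-H)$. Multiplying over coordinates, averaging over signs and using (10)–(12), we get
$$E\sqrt{B_n}\le\exp\Big\{-\tfrac14G(n)+16t^2x^2\sum_m2^{-m}G(2^mn)+o(1)\Big\}\le e^{-G(n)/8+o(1)}.$$
This tends to zero, so some choice of signs contradicts (3).

*2. Upper bound.* For $m\ge1$ define
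$$d_m=(m2^m)^{2/(2s+1)},\qquad\pi_{jm}=c_0d_m^{-3/4}\min(1,d_m^24^{-j}),$$
where $c_0\sum d_m^{-3/4}=1/2$. Independently, let $w_{jk}$ equal $\pm2^{-m}$ with probability $\pi_{jm}/2$ each, and zero with the remaining probability. Since $\sum_j2^j\pi_{jm}\asymp d_m^{1/4}$, we have $E\|w\|^2<\infty$ and $\Pi(\{0\})=0$.

With $h_m=\sqrt n\,2^{-m}$, the factors of $B_n$ are
$$b_{jk}=1+\sum_m\pi_{jm}\big\{e^{-h_m^2/2}\cosh(h_my_{jk})-1\big\}.$$
Let $m_*$ be the least $m$ with $h_m^2\le(\log n)/(16s+8)$. Write $h=h_{m_*}$ and $d=d_{m_*}$. Then
$$h^2\asymp\log n,\quad\sqrt n\asymp d^{s+1/2}/h,\quad e^{h^2}\le Cd^{1/8},\quad d_m^{1/4}\le d^{1/4}h/h_m\ \ (m\ge m_*). \tag{13}$$
By monotonicity it suffices to treat $\theta\in\Theta$ with $\|\mu\|^2=Kd/h^2$, for a large constant $K$.

Put $x_j=\max(1,2^j/d)$. Call a coordinate *weak* if $h|\mu_{jk}|\le x_j^{s'/2}$. The weak coordinates with $2^j\le d$ have energy at most $2d/h^2$. On a finer level, (5) and (13) bound their energy by
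$$(x_j^{s'/2}/h)^{2-\bar p}\|\mu_j\|_{\bar p}^{\bar p}\le Cx_j^{-s'/2}d/h^2.$$
Their total energy is thus at most $Cd/h^2$. For large $K$, one of the following two cases must hold.

(a) *The coordinates with $|\mu_{jk}|>\log n$ carry a third of the energy.* There are at most $n$ of them, and (5) shows that they have $j=O(\log n)$. With probability tending to one, they all satisfy $|y_{jk}|\ge|\mu_{jk}|/2$. Keeping only the atoms $\pm2^{-m_*}$ then gives
$$\log b_{jk}\ge h|\mu_{jk}|/2-C\log n\ge h|\mu_{jk}|/4.$$
These coordinates contribute at least $c\sqrt d$ to $\log B_n$. Since $\cosh\ge1$, the others contribute at least $-C\sum_md_m^{1/4}\min(1,h_m^2)\ge-Chd^{1/4}$. Hence $B_n\to\infty$.

(b) *The non-weak coordinates with $|\mu_{jk}|\le\log n$ carry a third of the energy.* For $u\ge1$ we have $\cosh u-1\ge cu^{2+4/s'}$. These coordinates therefore satisfy
$$\pi_{jm_*}(\cosh h\mu_{jk}-1)\ge g_{jk}:=cd^{-3/4}h^2\mu_{jk}^2.$$
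Put $g_{jk}=0$ elsewhere, so that $\sum g_{jk}\asymp Kd^{1/4}$. By monotonicity we may shrink $\mu$ to $\tilde\mu$, where $\pi_{jm_*}(\cosh h\tilde\mu_{jk}-1)=g_{jk}$ for all $j,k$.

Let $U_{jk}$ be the part of the sum in $b_{jk}$ with $1/h<h_m\le h$. The rest of that sum is at least $-e_j$, where
$$e_j=\sum_{m<m_*}\pi_{jm}+\sum_{h_m\le1/h}\pi_{jm}h_m^2.$$
By (13), $\sum2^je_j\le Cd^{1/4}$. Also $U_{jk}-e_j\ge-1/2$, and $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. Hence
$$\log B_n\ge\sum U_{jk}-2\sum U_{jk}^2-Cd^{1/4}.$$

Under $\tilde\mu$ we have $EU_{jk}\ge g_{jk}$. The variable $U_{jk}$ involves $O(\log h)$ values of $m$. For each of them, $\pi_{jm}\le h^{16}\pi_{jm_*}$ and
$$E\{e^{-h_m^2/2}\cosh h_my_{jk}\}^2\le e^{h^2}\cosh^2h\tilde\mu_{jk}.$$
Consequently
$$\sum EU_{jk}^2\le(\log n)^Ce^{h^2}\sum(\pi_{jm_*}+g_{jk})^2\le(\log n)^Cd^{1/8-3/4+1/4}\to0.$$
By independence, $\log B_n\ge(cK-C)d^{1/4}-o_P(1)$. This tends to infinity for large $K$. The bounds in both cases are uniform in $\theta$. ∎

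#### Proof of theorem 2

*1. Lower bound.* Suppose that $r_n=cn^{-s/(2s+1)}$ is not missed. Take a large $n$ satisfying (10), and write $G=G(n)$.

We first work with the marginal prior on the first $M$ coordinates. Its Bayes factor $B^M_t$ is the null conditional expectation of $B_t$ given these coordinates. It converges to $B_t$ almost surely and in $L^1$. Therefore $D^M(t):=-E_0\log B^M_t$ lies in $[0,D(t)]$, and $D^M(n)\ge-2\log E_0\sqrt{B_n^M}\ge G$ for large $M$. No constant below depends on $M$ or on the prior.

Let $\Pi_t$ be the posterior at time $t$, with mean $m_t$ and second moment $V_t=\int\|w\|^2d\Pi_t$. It is $t$-strongly log-concave, so $\mathrm{Var}_tF\le t^{-1}\int\|\nabla F\|^2d\Pi_t$ for smooth $F$ (Brascamp & Lieb, 1976). Writing $\Gamma_t=\mathrm{Cov}_t(\|w\|^2,w)$, we obtain
$$\|\Gamma_t\|\le2\sqrt{V_t}/t,\qquad V_t\le M/t+\|m_t\|^2. \tag{14}$$
The same inequality shows that $m_t$ is Lipschitz in $X(t)$, so all moments used below are finite.

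Under $P_0$, Itô's formula gives the usual filtering equations, which also underlie stochastic localization (Eldan, 2013):
$$d\log B^M_t=\langle m_t,dW\rangle-\tfrac12\|m_t\|^2dt,\qquad dV_t=\langle\Gamma_t,\,dW-m_t\,dt\rangle.$$
Let $S(t)=E_0V_t$ and $e(t)=E_0\|m_t\|^2$. Then $(D^M)'=e/2$, and (14) gives $|(\sqrt S)'|\le\sqrt e/t$. Lemma 6 implies $D(t)=o(t)$. Hence $\liminf_{t\to\infty}e(t)=0$, and by (14) also $\liminf_{t\to\infty}S(t)=0$. For $t\ge n$, the Cauchy–Schwarz inequality, lemma 6 and (10) now yield
$$\sqrt{S(t)}\le\int_n^\infty\frac{\sqrt{e(u)}}u\,du\le\sum_{m\ge0}\Big\{\frac{D(2^{m+1}n)}{2^mn}\Big\}^{1/2}\le C\sqrt{G/n}. \tag{15}$$

Regard $\log B^M_n$ as a convex function $F(y)$. Let $\sigma^2\le1/3$ and $n'=(1+\sigma^2)n$. With $X(n')=\sqrt{n'}Z$,
$$F\big(\sqrt{1+\sigma^2}\,Z\big)=\log B^M_{n'}+\psi(\sigma^2n/2),\qquad\psi(u)=\log\int e^{u\|w\|^2}d\Pi_{n'}.$$
For $0\le u\le\sigma^2n/2$, the tilted measure is $n$-strongly log-concave, so $\psi''\le4\psi'/n$. Thus $\psi'\le e^{2\sigma^2}V_{n'}\le2V_{n'}$, and
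$$F\big(\sqrt{1+\sigma^2}\,Z\big)\le Y:=\log B^M_{n'}+\sigma^2nV_{n'}.$$
By (15), $EY\le-G/2$ for a small $\sigma$ depending only on $s$. By (14), $\|\nabla_ZY\|^2\le CnV_{n'}$. The Gaussian Poincaré inequality then gives $\mathrm{Var}\,Y\le CG$.

Put $\sigma_0=\sigma\sqrt{2/\pi}$, and let $j$ be maximal with $2^{j(s+1/2)}\sigma_0/\sqrt n\le R$. Let $\mu$ have independent entries $\pm\sigma_0$ on level $j$ and vanish elsewhere. Then $\theta\in\Theta(r_n)$ for small $c$. We can represent $\mu$ as the conditional expectation of $\sigma Z'$ given its signs on level $j$, where $Z'$ is an independent copy of $Z$. Jensen's inequality gives
$$E\{F(Z+\mu)+G/2\}_+^2\le E\{F(Z+\sigma Z')+G/2\}_+^2\le E(Y+G/2)_+^2\le CG.$$
Let $M\to\infty$. By Fatou's lemma and Markov's inequality, $P(\log B_n>-G/4)\le C/G\to0$. Some choice of signs therefore contradicts (3).

*2. Upper bound.* Put $d=n^{1/(2s+1)}$ and $\lambda_j=n\tau_j^2$. Then
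$$2\log B_n=\sum_{j,k}\Big\{\frac{\lambda_jy_{jk}^2}{1+\lambda_j}-\log(1+\lambda_j)\Big\}\ge\frac12\sum_{2^j\le d}\|y_j\|^2-Cd.$$
By (5), the levels with $2^j>d$ have energy $O(d)$. If $\|\mu\|^2\ge Kd$ with $K$ large, the right side tends to infinity in probability, uniformly in $\theta$. ∎

#### Proof of theorem 3

Write $\rho_n(\Theta)=\rho_n(\Theta,\alpha_n)$. By lemma 1, the error in lemma 5 is $o(\rho_n(\Theta))$.

*1. Upper bound.* Fix $a>1$ and let $\varepsilon=\varepsilon(a)$. Split $\mathcal F$ into countably many subfamilies $\mathcal G$, within each of which:

- $p$ is of a single type: $p<2$, $p=2$, $2<p<\infty$ or $p=\infty$;
- $s$ and $|\log R|$ are bounded, and so is $p$ when it is finite;
- the values of $\kappa$ form a set of upper box dimension less than $\gamma+\varepsilon/4$.

It suffices to construct a prior that detects $a^4\rho_n(\Theta)$ on every $\Theta\in\mathcal G$. Indeed, Bayes factors are linear in the prior, so we may then mix over $a=1+1/i$, $i\ge1$, and over the subfamilies.

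*Cells.* Consider a sample size $t=a^l$ with $l$ large. Partition $\mathcal G$ into cells by placing $(J_0,s,1/p,1/q,\log R)$ on a grid of mesh $v^{-3}$. Here $J_0=2(\log_2t)/\kappa$ and $v=\log\log t$. For large $l$ there are at most $l^{\gamma+\varepsilon/4}$ non-empty cells.

Fix $\Theta\in\mathcal G$. We claim that for large $t$,
$$\theta^*\in a\Theta'\quad\text{for every quiet }\theta\in\Theta\text{ and every }\Theta'\text{ in the cell of }\Theta. \tag{16}$$
To see this, compare the right sides of (9) for the two balls.

- The quantities $\omega$, $N$, $R$ and the weights $2^{(j-J_0)(s+1/2-1/p)}$ on the window change by factors $1+o(1)$.
- The $\ell^q$ norm of a vector with at most $2v+1$ entries changes by such a factor too.
- If $p\in\{2,\infty\}$, then $p$ does not change. Otherwise, lemma 5 and (9) show that all non-zero values of $|\theta^*_{jk}/\omega|$ and of $N^{-1}\sum_k|\theta^*_{jk}/\omega|^p$ have logarithms of size $O(v^2)$. Changing $p$ by $O(v^{-3})$ thus again contributes a factor $1+o(1)$.

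Since $\theta^*\in\Theta$, this proves (16).

*The prior.* In each cell choose a ball $\Theta'$ and a radius $0<r\le\inf_{\rm cell}\rho_t+1/t$ such that some test of level $\alpha_t$ has power at least $1/2$ on $\Theta'(r)$. Associate with the cell the set of vectors in $a\Theta'(r)$ supported on the levels $j\le\log^2t$. Add one further set: the closure of the non-quiet vectors that are supported on these levels and have norm at most $t$. Discard empty sets.

Each of these sets admits a test of level $\alpha_t^{1+\varepsilon}$ with uniformly vanishing type II error, by lemma 3 or by the screening test. Apply lemma 4 with $T=\alpha_t^{-1-\varepsilon/2}$. We obtain a sign-invariant prior on each set, whose Bayes factor satisfies $P_\theta(B_t<T)=o(1)$ uniformly on that set.

Mix all these priors over all large $l$, giving each a weight proportional to $l^{-1-\gamma-\varepsilon/3}$. The weights are summable. Moreover, $T$ times the weight is at least $cl^{\varepsilon/6}$, which tends to infinity.

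*Detection.* Given $n$, take $t=a^l\in[n,an)$. For large $n$ we have $\alpha_t\ge\alpha_n^{1+\varepsilon}$, so lemma 3 gives $\rho_t(\Theta)\le a\rho_n(\Theta)$. Let $\theta\in\Theta(a^4\rho_n(\Theta))$ and put $\tilde\theta=n\theta/t$. Then $\tilde\theta\in\Theta(a^2\rho_t(\Theta))$.

If $\tilde\theta$ is not quiet at sample size $t$, its truncation belongs to the further set. If it is quiet, then (16) gives $\tilde\theta^*\in a\Theta'$, and
$$\|\tilde\theta^*\|\ge(a^2-o(1))\rho_t(\Theta)\ge ar.$$
Thus $\tilde\theta^*$ belongs to the set associated with the cell of $\Theta$. In either case, monotonicity provides a component of the mixture with $P_{\tilde\theta}(B_t<T)=o(1)$. By (8), this component has $P_\theta(B_n<T/2)=o(1)$. The Bayes factor of the mixture therefore tends to infinity, uniformly in $\theta$.

*2. Lower bound.* Choose an integer $b\ge2$ so large that $a=(1-1/b)^{-1/2}$ satisfies $a^{-4}>1-\delta$. Let $\varepsilon=\varepsilon(a)$. Suppose that the prior misses $a^{-4}\rho_n(\Theta)$ on no $\Theta\in\mathcal F$.

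For $\eta=1,1/2,1/3,\dots$, let $\mathcal G_\eta$ consist of the balls with $\kappa\le1/\eta$ for which the following hold at all sample sizes $n\ge1/\eta$:

- $\rho_n(\Theta)>0$, and (3) holds with $r_n=a^{-4}\rho_n(\Theta)$;
- every quiet $\theta\in\Theta$ has norm at most $(a^{-2}-a^{-3})\rho_n(\Theta)$ outside the window.

By lemma 5, these subfamilies cover $\mathcal F$. By the definition of packing dimension, one of them is non-empty and has values of $\kappa$ with upper box dimension greater than $\gamma-\varepsilon/2$. Fix this $\eta$. For infinitely many integers $m$, the family $\mathcal G_\eta$ contains $M\ge m^{\gamma-\varepsilon/2}$ balls whose values of $1/\kappa$ are separated by at least $(\log m)^2/m$.

Put $n_l=b^l$, and let $l$ range over $m\le l<2m$. For large $m$, the windows of the $M$ balls are disjoint at each of these sample sizes. To each ball and each $l$ attach the *block* of increments
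$$X_{jk}(n_l)-X_{jk}(n_{l-1}),\qquad j\text{ in the window of the ball at }n_l.$$
These $mM$ blocks are independent. Define
$$A=\bigcup_{m\le l<2m}\{B_{n_l}\ge\eta\}.$$
Since $B_{n_l}\to0$ almost surely under the null, $P_0(A)\le\eta/4$ for large $m$.

The centred conditional probabilities of $A$ given the individual blocks are projections of $I_A$ onto mutually orthogonal subspaces of $L^2(P_0)$. By Bessel's inequality their variances sum to at most one. For some block, therefore, $g=P_0(A\mid\text{block})$ has variance at most $1/(mM)$. Let $\Theta$ and $n=n_l$ correspond to this block. By Chebyshev's inequality,
$$P_0(g\ge\eta/2)\le\frac{16}{\eta^2mM}\le Cm^{-1-\gamma+\varepsilon/2}.$$

Let $\theta\in\Theta(a^{-4}\rho_n(\Theta))$ be supported on the window. Give the chosen block the drift $b\theta/(b-1)$, and give all other increments no drift. Then $X(n)$ has the same law as under $P_\theta$, so $A$ has probability at least $\eta$ by (3). This probability is the mean of $g$ under the drift. Hence $g\ge\eta/2$ with probability at least $\eta/2$.

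After standardization, the block has mean $a\sqrt n\,\theta$ and identity covariance. We have thus obtained a test at sample size $n$ that uses only the window. It has power at least $\eta/2$ at every member of $\Theta$ whose norm on the window is at least $a^{-3}\rho_n(\Theta)$.

Combine it with the screening test. The result has level $Cm^{-1-\gamma+\varepsilon/2}$ and power at least $\eta/2$ on all of $\Theta(a^{-2}\rho_n(\Theta))$. Now apply lemma 3. Since
$$(1+\gamma-\varepsilon/2)(1+\varepsilon)>1+\gamma\qquad\text{and}\qquad\alpha_n\asymp m^{-1-\gamma},$$
for large $m$ we get a test of level at most $\alpha_n$ with power at least $1/2$ on $\Theta(a^{-1}\rho_n(\Theta))$. This contradicts the definition of $\rho_n(\Theta)$. ∎

#### Proof of proposition 1

Let $\lambda=2^{2s+1}$, $\alpha=1/\log n$, $a>1$ and $r>\rho_{\lambda n}(\Theta,1/\log^2(\lambda n))$. By lemma 3, some test at sample size $\lambda n$ has level $o(\alpha^2)$ and type II error $o(1)$ on $\Theta(ar)$.

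Given $\theta^1,\theta^2\in\Theta(2^sar)$, define $\theta_0=0$ and $\theta_{j+1}=\lambda^{-1/2}(\theta^1_j,\theta^2_j)$. As $q\ge p$, Minkowski's inequality gives $\theta\in\Theta(ar)$. Observing $\theta$ at sample size $\lambda n$ amounts to observing $\theta^1$ and $\theta^2$ independently at sample size $n$.

Draw $\theta^1,\theta^2$ independently from any distribution on $\Theta(2^sar)$, and let $B,B'$ be the two mixture likelihood ratios. The test above shows that
$$P(B<1/\alpha)^2\le P(BB'<\alpha^{-2})\le o(1)+\alpha^{-2}o(\alpha^2)=o(1),$$
uniformly in the distribution. So the level $\alpha$ test $\{B\ge1/\alpha\}$ has average power at least $1/2$ for large $n$. The minimax theorem gives $u(n):=\rho_n(\Theta,\alpha)\le2^sar$.

At sample size $\lambda n$, the ratio in the proposition is therefore at least $2^{-s}a^{-1}u(n)/u(\lambda n)$. Lemma 1 implies $\limsup u(n)/u(\lambda n)\ge\lambda^{(s+s')/\kappa}$. Finally, $2^{-s}\lambda^{(s+s')/\kappa}=2^{s'/\kappa}$, and we let $a\downarrow1$. ∎

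#### Proof of proposition 2

Choose $J$ with $d=2^J-1\asymp(n/\sqrt v)^{2/(4s+1)}$, where $v=\log\log n$. Choose $m$ so that $\lambda=n2^{-m}$ lies between $\sqrt{v/d}$ and $2\sqrt{v/d}$. This component has prior weight at least $ce^{-4v}$. Its Bayes factor $B$ satisfies
$$2\log B\ge\frac{\lambda}{1+\lambda}\Big(\sum_{j<J}\|y_j\|^2-d\Big)-d\lambda^2.$$
Fix $K$. If $\|\theta\|$ exceeds a sufficiently large multiple of (4), then by (5) the levels $j<J$ have energy at least $K\sqrt{dv}$. By Chebyshev's inequality, $2\log B\ge(K/4-4)v$ with probability tending to one. Any $K>48$ overcomes the prior weight. ∎

#### Proof of corollary 2

The test $\{B_n\ge1\}$ has level at most $e^{-G(n)}$. For large $n$ it has power at least $1/2$ at a constant multiple of (4). Lemma 1 with $L=\min\{G(n),\log n\}$ then gives $G(n)=O(\log\log n)$. The conclusion follows from $D(n)\le2G(2n)$. ∎
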